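# Approximating Ambiguity Blocking Defeasible Logics Is P-Hard under Polylogarithmic-Space Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\varepsilon$-approximation of a propositional defeasible theory with $n$ rules is the exact set of conclusions after at most $\varepsilon n$ edits. An edit deletes a rule, or adds a fact or a rule with empty body. We show that $O(1/\varepsilon)$ parallel rounds of inference yield an $\varepsilon$-approximation in the scalable logic $DL(\partial_{||})$, and also in the ambiguity propagating logic $DL(\delta)$ when there are no strict loops. For the ambiguity blocking logic $DL(\partial)$ there is a constant $\varepsilon>0$ for which $\varepsilon$-approximation is P-hard under polylogarithmic-space reductions, even on hierarchical theories without priorities. The proof establishes a PCP theorem for circuit evaluation: under the same reductions, it is P-hard to satisfy all but a small constant fraction of the gates of an acyclic Boolean circuit of bounded degree.

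**Keywords:** defeasible logics · ambiguity · approximation · parallel complexity

## 1 Introduction

The logic $DL(\partial_{||})$ was designed for parallel reasoning at large scale [14]. Maher [13] proposed using it to compute part of the conclusions of conventional defeasible logics, with the aim of approximating those logics scalably. He obtained two-sided results for the ambiguity propagating logics, but only under-approximations for the ambiguity blocking ones outside a restricted class, and suggested that the treatment of ambiguity might be responsible. His containments do not measure how good an approximation is. They leave open whether *any* scalable method approximates $DL(\partial)$ well.

The complexity of exact inference does not decide this, because propositional inference is linear-time and P-complete in all these logics [5, 12, 14]. We measure an answer by how much the theory must be changed to make that answer exact. For finite propositional theories, this separates the two treatments of ambiguity.

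- In $DL(\partial_{||})$ and $DL(\partial_{||}^*)$, $O(1/\varepsilon)$ rounds suffice for an $\varepsilon$-approximation. The same holds in $DL(\delta)$ and $DL(\delta^*)$ for theories without strict loops (Theorem 1).
- In $DL(\partial)$ and $DL(\partial^*)$, for a small constant $\varepsilon$, approximation is possible in polylogarithmic space only if every problem in P can be solved in polylogarithmic space (Theorem 3 and Corollary 1). In particular, this applies to NC algorithms.

The second result rests on a statement about circuits (Theorem 2). Every circuit can be converted, in polylogarithmic space, into one whose answer survives the corruption of a small constant fraction of *all* its gates, placed anywhere. The new circuit has quasi-polynomial size, so we do not obtain hardness from $\mathrm{P}\ne\mathrm{NC}$ alone.

The PCP theorem [2, 3] makes the checking of a computation robust, whereas here the circuit must also produce what it checks. Work on adversarial fault tolerance [1, 9] limits the faults in each time step, whereas here long stretches of time may be corrupted entirely. The recent PCP theorem for PPAD [16] tolerates a constant fraction of violated gates, but its circuits have cycles. Proofs of sequential work [15] use depth-robust graphs, as we do, but with long labels and a random oracle. We also borrow proof composition [3], computation on polynomial encodings [19], and states that carry their own proofs [17, 20]. The main new steps are Lemmas 2 and 3.

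Section 2 recalls the logics and Section 3 defines approximation. Section 4 treats ambiguity propagation. Section 5 proves the circuit theorem, and Section 6 applies it to ambiguity blocking.

## 2 Defeasible Logics

### 2.1 Defeasible Theories

A theory $D=(F,R,>)$ has facts $F$, rules $R$ and an acyclic superiority relation $>$ on rules. All theories are finite and propositional. A rule is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). We write ${\sim}q$ for the complement of the literal $q$, and $R_{sd}[q]$ for the strict and defeasible rules with head $q$.

A theory is *hierarchical* if its dependencies between atoms are acyclic. A *strict loop* is a literal that depends on itself through strict rules.

### 2.2 Defeasible Inference

The set $P_\Delta$ of literals with $+\Delta q$ is the closure of $F$ under the strict rules, and $-\Delta q$ records finite failure to derive $q$ in this way. The set $P_\lambda$ is the closure of $P_\Delta$ under those strict and defeasible rules whose head $q$ has ${\sim}q\notin P_\Delta$.

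Let $d\in\{\partial,\delta,\partial_{||}\}$. A rule is *applicable* if $+d\,a$ has been derived for every body literal $a$. It is *discarded* if some body literal $a$ satisfies $-\partial a$, $-\sigma a$ or $a\notin P_\lambda$, respectively. We infer $+d\,q$ from $+\Delta q$, or from the following three conditions.

1. Some $r\in R_{sd}[q]$ is applicable.
2. $-\Delta{\sim}q$ holds (for $\partial_{||}$: ${\sim}q\notin P_\Delta$).
3. Every rule for ${\sim}q$ is discarded or is inferior to an applicable rule in $R_{sd}[q]$.

In the starred logics, the superior rule in condition 3 must be $r$ itself. In $DL(\delta)$ and $DL(\delta^*)$, we infer $-\sigma q$ when $-\Delta q$ holds and each rule in $R_{sd}[q]$ is discarded or is inferior to an applicable rule for ${\sim}q$. The remaining inference rules are in [5].

We use the following known facts. No literal receives both $+d$ and $-d$, or both $+\delta$ and $-\sigma$, and likewise for the starred tags [5]. Without strict loops, $-\Delta q$ holds exactly when $q\notin P_\Delta$. In a hierarchical theory every literal receives $+d$ or $-d$, for $d\in\{\partial,\partial^*\}$ [13].

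## 3 Approximation

One might ask for an answer that is correct on most literals. That is as hard as exact inference in every logic, since any conclusion can be copied to many new atoms. We therefore charge the error to the theory.

**Definition 1.** An *edit* deletes a rule, adds a fact, or adds a rule with empty body that takes no part in $>$. An *$\varepsilon$-approximation* of $D$ in $DL(d)$ is a set $\{q : D'\vdash +d\,q\}$, where $D'$ results from $D$ by at most $\varepsilon|R|$ edits.

Edits create no dependencies, so a hierarchical theory stays hierarchical. Our lower bound uses this property.

**Example 1.** Take the rules $\Rightarrow p_i$ for $1\le i\le n$ and $p_{i-1}\Rightarrow\neg p_i$ for $1<i\le n$. Then $DL(\partial)$ infers $p_1,p_3,p_5,\dots$ one after another. Deleting every $k$-th rule of the second kind gives a $1/k$-approximation in $O(k)$ rounds. So a long cascade of conflicts does not by itself make approximation hard.

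## 4 Ambiguity Propagating Logics

A *round* applies the inference rules to all literals simultaneously and counts what is new. A round can be performed in logarithmic space, and in NC.

**Theorem 1.** *Let $d\in\{\partial_{||},\partial_{||}^*\}$, or let $d\in\{\delta,\delta^*\}$ and suppose $D$ has no strict loops. For $0<\varepsilon\le1$, an $\varepsilon$-approximation of $D$ in $DL(d)$, together with its edits, can be computed in $O(1/\varepsilon)$ rounds.*

*Proof.* Let $k=\lceil5/\varepsilon\rceil$. Iterate the strict rules from $S_0=F$. Call a rule *new at $i$* if its body is contained in $S_i$ and its head is not. Each rule is new at most once, so for some $i<k$ at most $|R|/k$ rules are new. Delete them. The set $S_i$ is still derivable and is now closed, so it is $P_\Delta$.

For $\partial_{||}$ and $\partial_{||}^*$, truncate the computation of $P_\lambda$ from $P_\Delta$ in the same way. The deleted rules have heads outside $P_\Delta$, so $P_\Delta$ does not change. With both sets fixed, the $+d$ rule is monotone. Iterate it from $P_\Delta$, and stop just before the first round that adds at most $|R|/k$ literals. For each such literal $q$, add the defeater $\leadsto{\sim}q$. This disables condition 3 for $q$ and has no other effect, so the current set is the closure.

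For $\delta$ and $\delta^*$, the first stage also determines $-\Delta$. The conclusions $+d$ and $-\sigma$ then depend only on one another. Start from
$$E_0=\{+d\,q: q\in P_\Delta\}\cup\{-\sigma q: q\notin P_\Delta,\ R_{sd}[q]=\emptyset\}$$
and iterate. At most $2|R|$ further conclusions arise, so $|E_{i+1}\setminus E_i|\le2|R|/k$ for some $i<k$. For each $+d\,q$ in this difference add $\leadsto{\sim}q$. For each $-\sigma q$ in it add both $\leadsto{\sim}q$ and $\Rightarrow q$.

These additions enable no inference, and they disable all of $E_{i+1}\setminus E_i$. The only other inferences disabled are those of $+d\,q$ and $+d\,{\sim}q$ by conditions 1–3, where $-\sigma q$ is new. We check that neither was used in deriving $E_i$. The first is incompatible with $-\sigma q$. If the second was inferred from $E_j$ with $j<i$, then its condition 3, together with $-\Delta q$, would have put $-\sigma q$ in $E_{j+1}\subseteq E_i$. Hence the $+d$ and $-\sigma$ conclusions of the edited theory are exactly $E_i$.

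In both cases there are at most $5|R|/k$ edits. ∎

The algorithm stops inference by making its frontier ambiguous. Under ambiguity blocking, an ambiguous literal releases whatever it attacked, and inference continues. We now show that this difficulty is inherent.

## 5 Robust Circuits

We first build very large robust circuits for operations on two encoded words (Section 5.2). We then show how to repeat a verifiable step many times with no loss of robustness beyond a constant factor (Section 5.3). Together with polynomial codes, this reduces operations on long words to operations on short ones (Section 5.4).

We use explicit expanders [10]: for every $\gamma>0$ there are logspace-constructible regular multigraphs of constant degree, on any number of vertices, whose nontrivial normalized eigenvalues are at most $\gamma$ in absolute value. Logarithms are to base 2.

### 5.1 Networks

A *table* is a $[0,1]$-valued function on a finite probability space with dyadic probabilities. Other bounded ranges are rescaled. The distance between tables is their mean absolute difference. A *code* assigns a Boolean table to each message, and a bit is a table with one entry.

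A *network* is a collection of tables, some of which are inputs. A *read* of one table by another is a list of pairs $(B,B')$ of sets of entries of equal measure, with the sets $B$ disjoint and the sets $B'$ disjoint. It supplies each entry of $B$ with the mean over $B'$. Each non-input entry has a *formula*, a function of the values supplied to it. Dependencies between entries must be acyclic. The network has *order* at most $c$ if it has at most $c$ tables and $c$ reads, and all its formulas are $c$-Lipschitz.

A *run* gives arbitrary values to all entries. Its *fault* is the sum, over non-input tables, of the mean absolute difference between an entry and its formula. Its *defect* is the fault plus the distances of the inputs from their intended codewords.

Our constructions have a size parameter and adjustable constants. A quantity is *negligible* if, for every $\gamma>0$, the constants and some $c$ can be chosen so that, for all large sizes, the network has order at most $c$ and in every run
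$$\text{quantity}\le\gamma+c\cdot\text{defect}.$$
For a bounded quantity, it suffices to consider runs whose defect is below a small constant. A *gadget* for a map between codes is a construction whose output is at negligible distance from the correct codeword.

The following operations preserve bounded order and negligible error.

- *Composition* of boundedly many gadgets. The accuracy of the last is chosen first.
- *Parallel placement* of any number of networks with common constants, weighted by a distribution. Corresponding tables and reads are merged, and the fault is the mean of the faults. Equally weighted networks may also read one another along an acyclic graph of bounded degree, since its edges split into boundedly many matchings. In that case order stays bounded, but errors need a separate analysis.
- *Sampling.* Suppose a random tuple $(\omega,\omega_1,\dots,\omega_k)$ of entries, with $k$ bounded, has the measures of the respective tables as its marginals. Then $\omega$ can take the conditional expectation of a Lipschitz function of the $\omega_i$, using an auxiliary table indexed by the samples. Likewise, if tables are made of codewords, we may apply a gadget to each sampled tuple of codewords and average the results. The condition on marginals ensures that mean input errors are not magnified.

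Faults may produce tables that are far from every codeword. A *filter* for a code $C$ takes any table $Z$ and outputs a table $Z'$ and a *flag* $p\in[0,1]$. In every run there must be a message $z$ and a number $p^*\in[0,1]$ for which
$$|p-p^*|+p^*\operatorname{dist}(Z',C(z))$$
is negligible, the defect here being just the fault. There must also be a fixed *radius* $\rho>0$, independent of $\gamma$, such that $p^*=1$ and $z=z_0$ whenever $\operatorname{dist}(Z,C(z_0))\le\rho$.

**Definition 2.** A *word system* gives, for each $s$, a code for $\{0,1\}^s$ with a filter, a gadget for the first bit, and a gadget for every map from two words to one word that has a circuit of at most $s^2$ gates. The constants do not depend on the circuit. The *cost* $S(s)$ bounds the work space needed to print the codewords and networks, and the bit length of their probabilities.

We call these gadgets *word gates*. By packing, a word gate may have any bounded number of sufficiently short operands.

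The next lemma is essentially due to Schnitger [18]. We give a proof to make the space bound evident.

**Lemma 1.** *There is $\varepsilon_0>0$ such that for every $T\ge2$ one can construct, in space $O(\log T)$, an acyclic graph $G_T$ of bounded degree with $M=T^{O(1)}$ vertices, $M$ a power of two, in which every set of at most $\varepsilon_0M$ vertices is avoided by a path with $T$ vertices.*

*Proof.* Let $\gamma$ be a small constant, and let $R=\Theta(\log T)$ be a power of two with $R/\log T$ large. The vertices are $(v,i,a)$ with $v\in\{0,1\}^R$, $1\le i\le R$ and $a\in\{1,2\}$. To *join* $A$ to an equally large set $B$, insert an expander so that any subsets of density at least $\gamma$ in $A$ and $B$ are adjacent.

For each $v$, join $\{(v,i,1)\}_i$ to $\{(v,i,2)\}_i$. For each $i$ and each string $w$ of length $i-1$, join $\{(u,i,2):u\text{ extends }w0\}$ to $\{(v,i,1):v\text{ extends }w1\}$.

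Suppose that deleting at most $\varepsilon_0M$ vertices leaves no path with $T$ vertices. Let $D(z)$ count the vertices of a longest surviving path ending at $z$, with $D(z)=0$ if $z$ is deleted. Let $\operatorname{top}(A)$ be the largest value that $D$ reaches or exceeds on at least a $\gamma$ fraction of $A$. Then $D\le\operatorname{top}(A)$ on all but a $\gamma$ fraction of $A$. If $A$ is joined to $B$, then $D>\operatorname{top}(A)$ on $B$, apart from a $\gamma$ fraction and the deleted vertices.

Put $\ell(v)=\operatorname{top}\{(v,i,1)\}_i$. Choose $i$, then $w$, then extensions $u$ of $w0$ and $v$ of $w1$, all uniformly. With probability $1-O(\gamma+\varepsilon_0)$,
$$\ell(u)<D(u,i,2)<D(v,i,1)\le\ell(v).$$
For uniform $V$, the chain rule gives $\sum_iI(\ell(V);V_i\mid V_{<i})\le\log T$. By Pinsker's inequality, the laws of $\ell(u)$ and $\ell(v)$ given $(i,w)$ have mean variation distance $O(\sqrt{\log T/R})$. The two are conditionally independent, so $\Pr[\ell(u)<\ell(v)]\le\frac12+O(\sqrt{\log T/R})$. This is a contradiction. ∎

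### 5.2 Short Words

To combine words $x$ and $y$, each vertex of $G_s$ will learn a few bits of $x$, so that a suitable long path learns all of $x$. We do not know which paths will survive, so every vertex keeps track of all paths at once.

**Lemma 2.** *There is a word system of cost $2^{s^{O(1)}}$.*

*Proof.* Encode $x\in X=\mathbb F_2^s$ by its long code, the table $A\mapsto A(x)$ indexed by all functions $A:X\to\mathbb F_2$. Boolean operations on entries are extended multilinearly.

*The filter.* Consider the identities
$$Z(A)+Z(B)=Z(A+B),\quad Z(A)Z(B)=Z(AB+C)+Z(C),\quad Z(A+1)=Z(A)+1$$
over $\mathbb F_2$, for random $A,B,C$. Each argument is uniform. A Boolean table that violates them with probability $\eta$ is within $O(\eta)$ of a codeword [4]. Adding the mean of $\min(Z,1-Z)$ to the violation probability therefore estimates the distance of any table from the code, up to constant factors. Let the flag be a Lipschitz function of this estimate that is 1 near zero and vanishes unless the distance is at most $1/10$.

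For every $A$, the mean over $B$ of $Z(A+B)\oplus Z(B)$ differs from $A(x)$ by at most twice the distance from $Z$ to the code of $x$. Lipschitz rounding of this mean gives $Z'$. The same calculation lets any entry use boundedly many bits $A(x)$ and $A(y)$ of its choice.

It remains to build a gadget for an arbitrary bit $g(x,y)$. Placing such gadgets in parallel gives the long code of any output word.

*Paths.* Fix an integer $t>8/\varepsilon_0$. Give each vertex $v$ of $G_s$ a linear map $L_v:X\to\mathbb F_2^t$, and let $L_\pi$ list these maps along a path $\pi$. We claim that they can be chosen so that:

> $(*)$ For each set $E$ of at most $\varepsilon_0M/4$ vertices, at least $\varepsilon_0M/2$ vertices end a path $\pi$ that avoids $E$ and has $L_\pi$ injective.

Choose the maps at random in topological order, and fix $E$. For $v\notin E$, take a path of greatest rank that avoids $E$ and ends at a predecessor of $v$, or the empty path if there is none. Call $v$ *unlucky* if that rank is below $s$ and $L_v$ does not increase it. This has conditional probability at most $2^{-t}$. Hence at least $\varepsilon_0M/4$ vertices are unlucky with probability at most $2^{M-t\varepsilon_0M/4}<2^{-M}$, and some choice of maps avoids this event for every $E$.

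Any path with $s$ vertices that avoids $E$ and the unlucky vertices must meet a vertex at which rank $s$ is attained. Lemma 1 now gives $(*)$. Suitable maps can be found by exhaustive search.

*Indices.* Each vertex $v$ has a set of *threads*, each associated with a path ending at $v$. One thread has the path $(v)$. For each predecessor $u$, there are also two copies of every thread of $u$, with their paths extended by $v$.

A *query* for a thread with path $\pi$ is a pair of functions
$$A:X\to\mathbb F_2,\qquad B:\mathbb F_2^{t|\pi|}\times X\to\mathbb F_2.$$
Its *answer* is $A(x)+B(L_\pi x,y)$. Vertex $v$ outputs a table $W_v(\xi,\tau)\in[-1,1]$, with uniform measure. Here $\xi$ holds a query for each thread. For each predecessor $u$ and copy $i\in\{1,2\}$, the auxiliary index $\tau$ holds an auxiliary index $\tau_{u,i}$ of $u$ and a threshold $\vartheta_{u,i}$ from a fine constant-size grid in $(-1,1)$.

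*Smoothing.* Let $K$ be the space of those $\xi$ whose answers are all zero. Let $P$ average a table over cosets of $K$. We approximate $P$ using boundedly many input bits.

Choose random functions $a,a':X\to\mathbb F_2$. Then choose, independently for each thread, a query
$$(A+C\circ L_\pi,\ B+C).$$
Here $C$ is a uniformly random function of the first argument of $B$. The functions $A,B$ are uniform subject to $A(x')=0$ whenever $a(x')=a(x)$, and $B(\cdot,y')=0$ whenever $a'(y')=a'(y)$. The result lies in $K$.

The space $K$ is spanned by single-thread queries of three kinds: the pairs $(C\circ L_\pi,C)$, indicators $A$ of a point $x'\ne x$, and indicators $B$ of a point with $y'\ne y$. To see this, subtract the pair with $C=B(\cdot,y)$. Each generator lies in the subspace selected by $a,a'$ with probability at least $1/2$. So a character that is nontrivial on $K$ has expectation in $[0,1/2]$.

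Let $\widetilde P$ average over translation by a sum of $n$ independent such elements, where $n$ is a large constant. Then $\|\widetilde P-P\|_{2\to2}\le2^{-n}$, and $\widetilde P$ depends on only $2n$ input bits.

*The formula.* From the queries of the $i$-th copy of $u$'s threads, form an index $\xi_{u,i}$ for $u$ by substituting $L_vx$ for the last $t$ path bits in each $B$. This is a surjective linear map that preserves answers. If $e$ is the answer of the thread $(v)$, put
$$W_v^*(\xi,\tau)=(-1)^e\prod_{u,i}\operatorname{sign}\big((PW_u)(\xi_{u,i},\tau_{u,i})-\vartheta_{u,i}\big),$$
with $\operatorname{sign}0=1$. The network computes $W_v$ by this expression, using $\widetilde P$ and a Lipschitz approximation to the sign. Only boundedly many input bits are involved, so it samples for every possible value of those bits and selects the right result. Each sampled position is uniform.

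Since the thresholds are uniform on a fine grid, $\|W_v-W_v^*\|_1$ is negligible, *whatever the tables $W_u$ are*. Fix $\beta\le\min(1/40,\varepsilon_0/64)$ and call $v$ *good* if this distance is at most $\beta$. We may assume that at most $\beta M$ vertices are not good. Note that $W_v^*$ depends on $\xi$ only through the answers.

*Sensitivity.* Let $I_v(\pi)$ be the probability that $W_v^*$ changes when the answers of the threads with path $\pi$ are resampled. We claim that $I_v(\pi)\ge1/4$ for every path $\pi$ of good vertices ending at $v$. For $\pi=(v)$ it equals $1/2$.

Suppose the claim holds for $\pi$ ending at a predecessor $u$ of $v$. Since $PW_u^*=W_u^*$, we have $\|PW_u-W_u^*\|_1\le\beta$. Each of the two factors for $u$ therefore agrees with $W_u^*$ except with probability $\beta$. Under resampling the two factors change independently, each with the same probability $p\in[\frac14-2\beta,\frac12]$, and no other factor changes. Thus $I_v(\pi v)=2p(1-p)\ge1/4$.

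*The output.* For each thread with $L_\pi$ injective, fix a function $B$ with $B(L_\pi x',y')=g(x',y')$ for all $x',y'$. Obtain $\xi'$ from $\xi$ by adding $(0,B)$ to each such thread independently with probability $1/2$. Compute the mean of $|W_v(\xi,\tau)-W_v(\xi',\tau)|/2$ over all choices, including $v$.

If $g(x,y)=0$, no answer changes and the mean is at most $2\beta$. If $g(x,y)=1$, the answers of all these threads are resampled. Resampling more independent coordinates cannot reduce the probability of a change, so by $(*)$ the mean is at least $\varepsilon_0/8-\beta$. Lipschitz rounding gives $g(x,y)$.

There are $2^{O(M)}$ threads, and each query has $2^{O(M+s)}$ bits. This gives the cost. ∎

### 5.3 Iteration

Fix a word system. A *process* of length $T$ has *states*, encoded by a code $C$ with a filter. Each state has a short *label*. From the label, circuits of size $\kappa^{O(1)}$ compute a *level* in $\{0,\dots,T\}$ and an *address* in $\mathbb F_2^\kappa$. We assume that the word length exceeds a sufficiently large power of $\kappa$.

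The input $x$ is presented as one codeword $X_v(x)$ for each vertex $v$ of $G_{T+1}$, whose vertices are topologically ordered. The input determines which states are *valid at $v$*. We require the following.

1. A fixed state $z_0$ of level 0 is valid everywhere. Distinct states that are valid somewhere have distinct addresses.
2. There are gadgets that compute the label of a state and, given $X_v(x)$, whether the state is valid at $v$.
3. Given $X_v(x)$, a gadget maps any state $z$ valid at $v$, of level $j<T$, to a state $\operatorname{next}_v(z)$ of level $j+1$ that is valid at all later vertices. On addresses, $\operatorname{next}_v$ acts as a fixed affine bijection $\alpha_v$.
4. A gadget maps every valid state of level $T$ to a codeword $Y(x)$ that depends only on $x$.

It is tempting to let each vertex keep the most advanced valid state that it sees. However, faults can make a validity test borderline, and the vertex then outputs a mixture of codewords. We therefore keep many states in hashed slots, and continually give more slots to the most advanced ones.

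**Lemma 3.** *For every process there is a gadget computing $Y(x)$ from $(X_v(x))_v$. Its cost is polynomial in $\kappa$, $\log T$ and the costs of its ingredients.*

*Proof.* Let $\rho\le1$ be the radius of the filter. Fix powers of two $\mu\le\rho/8$ and $N$, where $N$ exceeds the in-degree of the graph. Let $J$ be a large constant depending on $N$, and put
$$\bar J=2J+1,\qquad\theta=2^{-J/4},\qquad r=\kappa+2J+\log(8/\mu).$$

A *seed* is an affine map $h:\mathbb F_2^\kappa\to\mathbb F_2^r$. As in probabilistic counting [6], let $\beta(h,k)$ be the position of the first 1 in $h(k)$, or $\infty$ if there is none. For uniform $h$ these variables are pairwise independent, and $\Pr[\beta(h,k)=b]=2^{-b}$ for $1\le b\le r$. Each vertex outputs a table and a flag for every seed. We describe the network at $v$.

*Collecting states.* There are $N$ *sources*. For each predecessor, filter its table at every seed. Multiply its flag by the filter's flag and by the bit for validity at $v$. Then scale all the flags of this source by $\mu/\max(\mu,\text{their mean})$. One further source holds $z_0$, with flag 1 when $\beta(h,k_0)=\log(1/\mu)$ and flag 0 otherwise, where $k_0$ is the address of $z_0$. Any remaining sources have zero flags.

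Everything computed from a state will be multiplied by that state's flag. So, up to negligible error and whatever the predecessors supply, we may pass to *ideal* sources. These use the filter's $p^*$ and exact arithmetic, and hold the exact code of a valid state wherever their flag is nonzero.

Write $z_k$ for the valid state with address $k$. Let $f_k(h)$ be the mean, over the ideal sources, of the flag attached to $z_k$ at seed $h$. Put
$$\varphi(k,b)=\mathbb E[f_k(h)\mid\beta(h,k)=b]\qquad(1\le b\le r),$$
and $\varphi(k,b)=0$ for other $b$. Then $\sum_{k,b}2^{-b}\varphi(k,b)\le\sum_k\mathbb Ef_k\le\mu$.

*Reweighting.* Define
$$\tau(j)=\frac1\mu\sum_{\operatorname{level}(z_k)\ge j}\ \sum_b2^{-b}\varphi(k,b)^2,\qquad a(k)=\frac1{2\bar J\sqrt{\tau(\operatorname{level}(z_k))+\theta}},$$
$$\psi(k,b)=a(k)\sum_{|i|\le J}2^{-i}\varphi(k,b+i)^2\quad(1\le b\le r),\qquad\psi(k,\infty)=0.$$
We have $\tau\le1$ and $\tau(j)-\tau(j+1)\le2\sqrt{\tau(j)}\,\big(\sqrt{\tau(j)}-\sqrt{\tau(j+1)}\big)$. Summing over levels gives
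$$\sum_{k,b}2^{-b}a(k)\varphi(k,b)^2\le\frac\mu{\bar J},\qquad\text{and hence}\qquad\sum_{k,b}2^{-b}\psi(k,b)\le\mu.\tag{1}$$

Let $S(h)=\sum_k\psi(k,\beta(h,k))$. The ideal output at the seed $h\circ\alpha_v^{-1}$ is the flag $\min(1,S(h))$ together with the table
$$\frac1{\max(1,S(h))}\sum_{\operatorname{level}(z_k)<T}\psi(k,\beta(h,k))\;C(\operatorname{next}_v(z_k)).\tag{2}$$

*Computing the sums.* Fix $i$ with $|i|\le J$. Given $h$, sample
$$h'=\Lambda\circ h+\Gamma\circ\ell,\qquad\Lambda=U\,\mathrm{Rot}^i\,U'.$$
Here $\mathrm{Rot}$ is the cyclic right shift, $U$ and $U'$ are random lower unitriangular matrices, $\ell:\mathbb F_2^\kappa\to\mathbb F_2^t$ is a random affine map, and $\Gamma:\mathbb F_2^t\to\mathbb F_2^r$ is a random linear map. The constant $t$ is large. If $h$ is uniform, so is $h'$.

Say that the sample *fits* $k$ if $\ell(k)=0$ and $\beta(\Lambda h,k)=\beta(h,k)+i<\infty$. When $1\le\beta(h,k)+i\le r$, this has probability $p_i=2^{-t}\min(1,2^{-i})$. Given that it fits, $\Lambda h(k)$ is uniform among the vectors whose first 1 is in that position. Put
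$$\widetilde\varphi_i(k,h)=p_i^{-1}\,\mathbb E\big[f_k(h')\cdot\mathbf 1[\text{the sample fits }k]\big].$$

Parametrize seeds by their value at $k$ and their linear part. Given $\ell(k)=0$, adding $\Gamma\circ\ell$ preserves the value at $k$. Averaging over it multiplies the character of the linear part indexed by a matrix $Q$ by $2^{-t\operatorname{rank}Q}$. So this average is within $2^{-t}$, in operator norm, of conditional expectation given the value at $k$. Since $h\mapsto\Lambda h$ is a bijection,
$$\|\widetilde\varphi_i(k,\cdot)-\varphi(k,\beta(\cdot,k)+i)\|_2\le2^{J-t}\|f_k\|_2,$$
and both functions have norm at most $2^J\|f_k\|_2$. As $\sum_k\|f_k\|_2^2\le1$, Cauchy–Schwarz gives
$$\sum_k\mathbb E_h\big|\widetilde\varphi_i(k,h)^2-\varphi(k,\beta(h,k)+i)^2\big|\le2^{2J+1-t}.\tag{3}$$

Let $g(z)$ be a bounded number or table that has been computed from the state in each slot of each source. The network obtains $\sum_k\widetilde\varphi_i(k,h)^2g(z_k)$ as follows. It draws two independent samples, each with a random source. A word gate checks that the two states have the same address and that both samples fit it. The network averages the product of this bit, the two flags and $g$ of the first state, and divides by $p_i^2$.

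First use this procedure with $i=0$, with an additional comparison of levels, and averaged over $h$. It gives each slot the value of $\tau$ at its own level, and hence its $a(k)$. Then use it for each $i$ to obtain $S(h)$ and (2). By (3), the output of $v$ is at negligible distance from the ideal output, where the defect is that of $v$ alone. Call $v$ *good* if this defect is below a sufficiently small constant.

*Progress.* We claim that if $u\to v$ is an edge and $u$ is good, then
$$\tau_u(j)\ge\theta\ \text{ and }\ \tau_u(T)<\theta/4\quad\Longrightarrow\quad\tau_v(j+1)\ge\theta.\tag{4}$$

From the sum defining $\tau_u(j)$, discard the pairs $(k,b)$ of level $T$, those with $\varphi(k,b)<\theta/8$, and those with $b>r-J$. They contribute at most $\theta/4$, $\theta/8$ and $\theta/8$ respectively. For the remaining pairs, $a(k)\ge1/(2\bar J\sqrt{2\tau_u(j)})$, so
$$\sum_{\text{remaining}}2^{-b}a(k)\varphi(k,b)^2\ge\frac{\mu\sqrt\theta}{6\bar J}.$$
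For large $J$ each remaining pair has $2^{-J}\le a(k)\varphi(k,b)^2\le2^J$. Put $b'=b-\lfloor\log(a(k)\varphi(k,b)^2)\rfloor$. Then $b'\le r$, and $b'\ge1$ by (1). Moreover
$$\psi(k,b')\ge1,\qquad2^{-b'}\ge\tfrac12\,2^{-b}a(k)\varphi(k,b)^2.$$
Call the resulting pairs $(k,b')$ *strong*. Each arises at most $\bar J$ times, so
$$m:=\sum_{\text{strong}}2^{-b'}\ge\frac{\mu\sqrt\theta}{12\bar J^2}.$$

Fix a strong pair and condition on $\beta(h,k)=b'$. By pairwise independence and (1), with probability at least $3/4$ the other addresses contribute at most $4\mu$ to $S(h)$. At these seeds the ideal flag is 1, and (2) is within $4\mu\le\rho/2$ of $C(\operatorname{next}_u(z_k))$. These sets of seeds are disjoint for different strong pairs, because $4\mu<1$.

Since $u$ is good, its actual output differs from the ideal one by as small a constant as we wish. So the filter at $v$ recovers these states on all but an arbitrarily small measure of seeds. By (1), the scaling factor at $v$ is nearly 1. Hence $\sum_{\text{strong}}2^{-b'}\varphi_v(\alpha_uk,b')\ge m/(2N)$. Cauchy–Schwarz now gives
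$$\tau_v(j+1)\ge\frac m{4N^2\mu}\ge\frac{\sqrt\theta}{48N^2\bar J^2}\ge\theta$$
for large $J$. This proves (4).

*The output.* The source holding $z_0$ ensures that $\tau_v(0)\ge N^{-2}\ge\theta$ at every vertex. By (4), every path of $T+1$ good vertices contains a vertex with $\tau_v(T)\ge\theta/4$. We may assume that at most $\varepsilon_0M/2$ vertices are not good. By Lemma 1, at least $\varepsilon_0M/2$ vertices then have $\tau_v(T)\ge\theta/4$.

So the mean ideal flag on states of level $T$, taken over vertices, sources and seeds, is at least the constant $\varepsilon_0\theta\mu/8$. Apply the gadget of condition 4 in every slot. Average the results, weighted by the flags on level $T$. Divide by the mean of those flags, or by $\varepsilon_0\theta\mu/8$ if that is larger. The result is at negligible distance from $Y(x)$. ∎

### 5.4 Long Words

Fix a word system and a field $\mathbb F$ of size $q$, a power of two. Consider polynomial maps $f:\mathbb F^m\to\mathbb F^e$ of total degree at most $d$. We assume that $d$ grows with the size parameter, that $q$ is at least a sufficiently large power of $d$, and that the word length is at least a sufficiently large power of $qme$.

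The *line code* of $f$ holds, for each $a,b\in\mathbb F^m$, the encoded word that lists the coefficients of $t\mapsto f(a+tb)$.

**Lemma 4.** *Identify the vertices $v$ of $G_{d+2}$ with distinct nonzero elements of $\mathbb F$. For $Q:\mathbb F^2\to\mathbb F^e$ of degree at most $d$ in each variable, a gadget computes the word for $Q$ from the table of rows $Q(\cdot,v)$ and the table of columns $Q(t,\cdot)$, $t\in\mathbb F$.*

*Proof.* Apply Lemma 3. A state is a word listing a set $V$ of at most $d+1$ vertices, with a purported row for each. Its label is $V$, its level is $|V|$, and its address is the indicator vector of $V$. It is valid at $v$ if it is well formed, all of $V$ precedes $v$, and all its rows are correct.

To test the rows, a word gate compares them all with a random column. Correct rows always pass, and a state with a wrong row passes with probability at most $d/q$. The map $\operatorname{next}_v$ appends row $v$, which translates the address. At level $d+1$, a word gate interpolates $Q$. ∎

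**Lemma 5.** *The line code has a filter.*

*Proof.* We first show how to correct a table that is within a fixed small distance $\eta_1$ of the code of $f$. For each $(a,b)$ and random $(a',b')$, apply Lemma 4 to
$$Q(t,y)=f\big(a+tb+y(a'+tb')\big),$$
and extract $Q(\cdot,0)$. Row $y\neq0$ is the line $(a+ya',b+yb')$, which is uniform even when $(a,b)$ is fixed. Column $t$ is the line $(a+tb,a'+tb')$. The points $a+tb$ are pairwise independent, so by Chebyshev's inequality the mean column error is at most $2\eta_1$ for all but an $o(1)$ fraction of $(a,b)$.

Let $\rho$ be the radius of the word filter. Fix the accuracy of this gadget at $\rho/4$, let $c$ be the resulting constant, and put $\eta_1=\rho/(12c)$. For all but a negligible fraction of $(a,b)$, the output averaged over $(a',b')$ is within $\rho$ of the correct word. The word filter then makes the error negligible.

For testing we use the low-degree test [2, 8]. It states that there are constants $c_0,\eta_0>0$ with the following property. Let $q\ge c_0d^3$ and $F:\mathbb F^m\to\mathbb F$. If polynomials $P_{a,b}$ of degree at most $d$ satisfy
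$$\Pr_{a,b,t}[P_{a,b}(t)\ne F(a+tb)]\le\eta\le\eta_0,$$
then $F$ agrees with a polynomial of total degree at most $d$ on all but a $2\eta$ fraction of points.

This extends to $\mathbb F^e$, with $4\eta$ in place of $2\eta$. Apply it to every linear functional of $F$. For small $\eta$ the resulting polynomials are unique and depend linearly on the functional. A random functional detects a nonzero difference with probability at least $1/2$.

Now take any table and filter each of its words. Sample a point and two independent parametrized lines through it. Average the product of their flags and the bit saying that the words are well formed and agree at the point. If the ideal value of this average is at least $1-\eta$, let $F$ take the most frequent value at each point. The test, and the distance between univariate polynomials, show that the filtered table is within $O(\eta)$ of a line codeword, up to negligible error.

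Choose $\eta$ so that this distance is below $\eta_1/2$, and apply the correction. Let the flag rise linearly from 0 to 1 as the average rises from $1-\eta$ to $1-\eta/2$. If the original table is within $\rho'$ of a codeword, all but a $\rho'/\rho$ fraction of its words are recovered by the word filter. So a sufficiently small constant $\rho'$ is a radius. ∎

**Proposition 1.** *A word system of nondecreasing cost $S$ yields one of cost*
$$S'(n)=\Big(\log n+S\big((\log n)^{O(1)}\big)\Big)^{O(1)}.$$

*Proof.* Choose $H_0\subseteq\mathbb F$ of size $\lceil\log n\rceil$, and put $m=\lceil\log n/\log|H_0|\rceil$. Write an $n$-bit word on $H_0^m$, padded with zeros. Extend it to a polynomial of degree below $|H_0|$ in each variable, and encode it by the line code for total degree $d_0=m|H_0|$. All degrees and field sizes below, and the word length used in the old system, are $(\log n)^{O(1)}$.

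Let $f_1,f_2$ be *any* polynomials of degree at most $d_0$. Each is determined by its values on a grid $H_i^m$ with $|H_i|=d_0+1$. Take $H_0,H_1,H_2$ disjoint. We construct a gadget that applies an arithmetic circuit of size $n^{O(1)}$ to these values, and encodes the extension of its outputs, indexed by $H_0^m$.

This suffices for the following reasons. Such a circuit can interpolate the input bits and simulate any permitted Boolean circuit. It can output a single bit as a constant polynomial, from which the old system extracts the bit. It can also decide whether a polynomial encodes an $n$-bit word, and multiplying the flag of Lemma 5 by that bit gives the required filter.

*The equations.* Place the gates, in topological order, on the lexicographically ordered grid $H^m$, where $|H|=|H_0|^{O(1)}$. The set $H$ begins with $H_1,H_2$ and ends with $H_0$. Inputs occupy $H_1^m$ and $H_2^m$, and outputs occupy $H_0^m$. The vector of gate values satisfies
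$$z=\tilde x+(Az)\odot(Bz).$$
Here $A,B$ are strictly lower triangular, $\odot$ is the pointwise product, and $\tilde x$ holds the inputs and a constant 1. Thus $\tilde x$ is a fixed table plus the products of $f_1,f_2$ with fixed indicator tables.

Let $\chi_j$ indicate the first $j$ grid points, and put
$$\Psi_j(z)=\chi_j\odot\big(\tilde x+(Az)\odot(Bz)\big).$$
Its unique fixed point $z_j$ consists of the first $j$ gate values followed by zeros. Also $z_{j+1}=\Psi_{j+1}(z_j)$.

Represent tables on $H^m$ and $H^{2m}$ by their low-degree extensions, regarded as polynomials in $2m$ variables. Then $\Psi_j$ is computed by a program of $D=O(m)$ instructions of the following kinds:

- load a fixed polynomial, an input, or $\chi_j$;
- add or multiply two earlier polynomials;
- rotate the variables by one place;
- replace $g$ by $\sum_{c\in H}w_c(p_1)\,g(c,p_2,\dots,p_{2m})$, for fixed univariate $w_c$ of degree below $|H|$.

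The last instruction either sums out a variable or interpolates in it. For example, $Az$ is obtained by moving $z$ to the last $m$ variables, multiplying by $A$, and summing out those variables. The program interpolates at the end, so its result is always the extension of a table on $H^m$. As a by-product it also computes the extension of that table's restriction to $H_0^m$. In correct computations all degrees are at most $d=10m|H|$.

A word gate can compute the restriction of $\chi_j$ to a line from $j$. Indeed, an initial lexicographic segment is a disjoint union of at most $m$ product sets.

*The process.* A state consists of a counter $(j,i)$ with $0\le i\le2D$, encoded as a word, and $O(D)$ polynomials, encoded together in one line code. Filters for the two parts combine by multiplying their flags. Every vertex receives its own copy of the inputs. A state is valid if its polynomials list, in order:

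- a polynomial $z$ and a complete computation of $\Psi_j$ on $z$ whose result is $z$ (all zeros if $j=0$);
- the first $i$ steps of the computation of $\Psi_{j+1}(\Psi_{j+1}(z))$;
- zeros in the unused places.

There is exactly one valid state for each counter. The successor of $(j,i)$ performs one more instruction. The successor of $(j,2D)$ is $(j+1,0)$, whose first part is the second application of $\Psi_{j+1}$. The level counts these steps, and the process ends at $(|H|^m,0)$. Hence $T=n^{O(1)}$.

The address is $\zeta^{\text{level}}$, where $\zeta$ generates $\mathbb F_{2^\kappa}^*$ and $\kappa=O(\log n)$ satisfies $2^\kappa>T+1$. The successor acts on addresses by multiplication by $\zeta$, which is linear.

It remains to give the gadgets. Let $f$ be the tuple of polynomials in a state, and let $e_1$ be the first unit vector. For each line $(a,b)$, apply Lemma 4 to
$$Q(t,y)=f\big(a+tb+y(b+e_1)\big).$$
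Its rows $(a+y(b+e_1),b)$ and columns $(a+tb,b+e_1)$ are uniform when $(a,b)$ is. Since $Q(t-y,y)=f(a+tb+ye_1)$, this word contains everything needed for the last kind of instruction. Also read the counter, the rotated line, and the inputs on the projected line. With the fixed polynomials built in, word gates can now evaluate every instruction on the line. This computes the successor.

The same gates check all the identities that define validity, on that line. A valid state passes on every line. An invalid state has a malformed counter or violates a polynomial identity of degree $O(d)$, so it passes on an $O(d/q)$ fraction of lines. Averaging gives the validity bit.

Finally, the required output is one of the polynomials of the last state. Extract it, and average over the lines with a given projection to $\mathbb F^m$. Lemma 3 completes the construction. Every index introduced has $(\log n)^{O(1)}$ bits, and the fixed polynomials can be evaluated in that space, which gives the cost. ∎

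### 5.5 Boolean Circuits

An assignment of bits to the gates of a circuit *violates* a gate if the gate's bit differs from the value computed from the bits of its inputs. A NOR gate without inputs has value 1.

**Theorem 2.** *There are $\varepsilon_1>0$ and a deterministic polylogarithmic-space algorithm with the following property. Given a Boolean circuit $C$ with fixed input values, it outputs an acyclic NOR circuit $C'$, of fan-in at most two and bounded fan-out, and a set $O$ of its gates. In every assignment that violates at most an $\varepsilon_1$ fraction of the gates of $C'$, the majority bit on $O$ is the value of $C$.*

*Proof.* Start from Lemma 2 and apply Proposition 1 three times. The successive costs are
$$2^{(\log n)^{O(1)}},\qquad2^{(\log\log n)^{O(1)}},\qquad(\log n)^{O(1)}.$$
Apply the last system to the constant map computed by $C$, with its input codewords built in, and take the first bit. We obtain a network of constant order $c$ whose output is within $1/10+c\cdot\text{fault}$ of the value of $C$.

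Fix a small power of two $\gamma$. Choose $N=2^{(\log n)^{O(1)}}$ so that the measure of every entry is a multiple of $1/(\gamma N)$. Replace an entry of measure $p$ by $pN$ Boolean *replicas*, and distribute the thresholds $\gamma,2\gamma,\dots,1$ evenly among them.

For each pair $(B,B')$ of a read, the two sets have equally many replicas. Connect them by an expander with eigenvalue bound $\gamma$. A replica estimates each mean by averaging its neighbours. It outputs 1 if its formula, evaluated on these estimates, reaches its threshold. This is a function of boundedly many bits, so it needs boundedly many NOR gates. Fan-out is bounded because the sets $B'$ of each read are disjoint, and acyclicity is inherited from the network.

Given an assignment, form a run by giving each entry the mean of its replicas. By expansion, the estimates in each read have mean absolute error at most $\gamma$. So all but an $O_c(\sqrt\gamma)$ fraction of replicas evaluate their formula to within $\sqrt\gamma$. Since the thresholds are evenly distributed, the fault is
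$$O_c(\sqrt\gamma)+O_{c,\gamma}(\varepsilon_1).$$
Choose $\gamma$ and then $\varepsilon_1$ to make this less than $1/(10c)$. Let $O$ be the set of replicas of the output bit. ∎

## 6 Ambiguity Blocking Logics

**Theorem 3.** *There is $\varepsilon>0$ such that computing an $\varepsilon$-approximation in $DL(\partial)$, or in $DL(\partial^*)$, is P-hard under polylogarithmic-space reductions. This holds for hierarchical theories with no facts, strict rules, defeaters or priorities, in which each body has at most one literal and each atom occurs boundedly often.*

*Proof.* We reduce from the circuit value problem. Construct $C'$ by Theorem 2. For each gate $g$, take the rule $\Rightarrow g$ and, for each input $h$ of $g$, the rule $h\Rightarrow\neg g$. This theory has the stated form and at most three rules for each gate.

Put $\varepsilon=\varepsilon_1/3$, and consider an $\varepsilon$-approximation in $DL(d)$, for $d\in\{\partial,\partial^*\}$. Give $g$ the bit 1 exactly when it belongs to the approximation. The edited theory is hierarchical, so each literal receives exactly one of $+d$ and $-d$.

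Suppose no edit concerns a fact or rule for $g$ or $\neg g$. Then $+d\,g$ holds exactly when $-d\,h$ holds for every input $h$, so $g$ is not violated. Each edit concerns at most one gate. Hence at most an $\varepsilon_1$ fraction of the gates are violated, and the majority on $O$ gives the value of $C$. ∎

Write $\mathrm{polyL}$ for the class of problems solvable in polylogarithmic space. It contains NC, and is not believed to contain P.

**Corollary 1.** *For the $\varepsilon$ of Theorem 3 and $d\in\{\partial,\partial^*\}$, the following are equivalent.*

1. *An $\varepsilon$-approximation in $DL(d)$ is computable in polylogarithmic space.*
2. *The exact conclusions of $DL(d)$ are computable in polylogarithmic space.*
3. $\mathrm P\subseteq\mathrm{polyL}$.

*Proof.* Polylogarithmic-space algorithms are closed under composition, so 1 implies 3 by Theorem 3. Inference takes polynomial time, so 3 implies 2. Finally, 2 implies 1 with no edits. ∎

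Using $DL(\partial_{||})$ as a preprocessor does not avoid this bound, even if its exact conclusions are supplied free. In the theories of Theorem 3 every gate is in $P_\lambda$, so those conclusions are just the gates without inputs.

## 7 Conclusion

Ambiguity propagation and ambiguity blocking have the same complexity for exact propositional inference, but they differ under approximation unless $\mathrm P\subseteq\mathrm{polyL}$. For any fixed tolerance, a bounded number of parallel rounds suffices for $DL(\partial_{||})$. For a small fixed tolerance, approximating $DL(\partial)$ in polylogarithmic space is as hard as computing it exactly in that space. This gives a precise sense in which $DL(\partial_{||})$ is the more scalable logic. It also shows that a general method of approximating $DL(\partial)$ must restrict its theories by more than acyclicity and bounded degree.

Three questions remain:

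- Can the circuits of Theorem 2 be built in logarithmic space, giving hardness from $\mathrm P\ne\mathrm{NC}$?
- For which $\varepsilon$ does approximation of $DL(\partial)$ become easy? Our constant is very small.
- Does Theorem 1 hold for $DL(\delta)$ in the presence of strict loops?
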